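# Differential Privacy Costs at Least $(8-o(1))/\varepsilon^2$ Records: Model-Free Limits for Private Tests, Intervals and Posterior Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Private posterior quantiles have been proposed as a model-agnostic route to interval estimation under differential privacy (DP). We ask how little accuracy such a release can lose when the model, the prior and the mechanism are all as favorable as possible. Let $D(n,\varepsilon)$ be the largest number of records that a non-private analyst can discard while still matching every $\varepsilon$-DP test on $n$ records, at every level and for every pair of distributions. We prove that, as $n\to\infty$ and $\varepsilon\to0$ at any relative rate,
$$D(n,\varepsilon)\sim n\left[1-\left(\frac{c\,\Phi(-c)}{\varphi(c)}\right)^2\right],\qquad c=\frac{\varepsilon\sqrt n}{2}.$$
In particular $D(n,\varepsilon)\sim 8/\varepsilon^2$ when $n\varepsilon^2\to\infty$. Consequently, in every one-parameter exponential family and for every prior, the ordinary credible interval from $n-D(n,\varepsilon)$ records has expected interval score no worse than any $\varepsilon$-DP interval from $n$ records. We also prove a finite-sample lower bound on the error of a private posterior quantile in an arbitrary model. Its leading constant is optimal for each fixed $\varepsilon$. A nearly fair coin is asymptotically extremal in both problems.

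**keywords**: credible interval, deficiency, differential privacy, effective sample size, isoperimetry, posterior quantile.

## 1 Introduction

### 1.1 Background

Differential privacy (Dwork et al., 2006) limits the influence of each record on a release. An interval released under this constraint has to allow for both sampling error and the randomness of the mechanism. Zhou and Liu (2025) formalize the task as privacy-preserving interval estimation (PPIE). Their procedure, PRECISE, estimates two posterior quantiles privately and reports the interval between them. It is designed for any model whose posterior can be sampled, and their error bound has a privacy term that is exponentially small in $\varepsilon\sqrt n$.

This combination of an arbitrary model and an almost invisible cost raises a best-case question. *Over all models and priors, how cheaply can a posterior quantile be replaced by a private one?* We answer it in two units: the number of records effectively lost, and the posterior probability misplaced.

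### 1.2 Related work

Earlier results fall into three groups. The first shows that privacy can be free to first order. Examples are efficient estimators (Smith, 2011), Gaussian confidence intervals (Karwa and Vadhan, 2018), and tests with asymptotic relative efficiency one under Gaussian DP (Chen et al., 2026).

The second gives lower bounds. Barber and Duchi (2014) and Cai et al. (2021) obtain minimax rates. Canonne et al. (2019) determine the private sample complexity of every pair of simple hypotheses, up to a constant factor. Jacobsen et al. (2026) find the exact limit, per record, of the largest Kullback–Leibler (KL) divergence that an $\varepsilon$-DP release can retain. In the local model, privacy contracts information by a multiplicative factor (Duchi et al., 2013).

The third treats particular problems exactly. The geometric mechanism is optimal for a count (Ghosh et al., 2012), and uniformly most powerful private tests exist for Bernoulli data (Awan and Slavković, 2018). Evans et al. (2023) report the noise of their estimator as a proportion of observations lost. Comparing procedures by a difference of sample sizes is the *deficiency* of Hodges and Lehmann (1970).

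Two gaps remain. *First*, bounds up to a constant factor, or even a factor $1+o(1)$, cannot detect an additive loss of records. When the log-likelihood ratio varies by at most $\varepsilon$, the formulas of Canonne et al. and Jacobsen et al. reduce to their non-private counterparts. *Second*, the exact results do not compare different models. A variance calculation shows that adding Laplace noise to a fair-coin count loses about $8/\varepsilon^2$ records. To our knowledge, no earlier result shows that every other pair of distributions, with every other mechanism, loses at least as many.

### 1.3 Our work and contributions

- We determine the model-free deficiency of $\varepsilon$-DP, with its sharp constant, throughout the range $n\to\infty$, $\varepsilon\to0$ (Theorem 1). The distributions and the level are unrestricted and may depend on $n$ and $\varepsilon$.
- We deduce a strong data processing inequality for central DP and a lower bound on the expected width of every valid PPIE (Corollary 2).
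- In one-parameter exponential families, we show that ordinary posterior quantiles from the reduced sample are at least as good as all private estimators from the full sample, for every prior (Theorem 3).
- We bound the error of any private posterior quantile at every $n$ and $\varepsilon$, allowing nuisance parameters, and show that the leading constant cannot be improved (Theorem 4).

## 2 Preliminaries

Two datasets in $\mathcal X^n$ are neighbors if they differ in at most one record. All spaces are standard Borel and all families are jointly measurable. We write $Pg=\int g\,dP$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Z\sim\mathcal N(0,1)$. Put $z_u=\Phi^{-1}(u)$ and $I(u)=\varphi(z_u)$, with $I(0)=I(1)=0$. The function $I$ is concave and satisfies $II''=-1$.

**Definition 1** ($\varepsilon$-DP; Dwork et al., 2006). A mechanism $\mathcal M$ is $\varepsilon$-DP if $\Pr(\mathcal M(\mathbf x)\in A)\le e^\varepsilon\Pr(\mathcal M(\mathbf x')\in A)$ for all neighbors $\mathbf x,\mathbf x'$ and all events $A$.

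A test is a function $\psi:\mathcal X^n\to[0,1]$ giving the rejection probability. It is $\varepsilon$-DP if both $\psi$ and $1-\psi$ change by a factor of at most $e^\varepsilon$ between neighbors. Every test computed from an $\varepsilon$-DP release has this property.

**Laplace and geometric mechanisms.** A count $S$ can be released with $\varepsilon$-DP as $S+L/\varepsilon$ or as $S+W$. Here $L$ has density $e^{-|y|}/2$ and distribution function $F_L$, while $W$ is integer-valued with
$$\Pr(W=j)=\tanh(\varepsilon/2)\,e^{-\varepsilon|j|},\qquad \mathbb E|W|=\frac1{\sinh\varepsilon},\qquad \operatorname{Var}W=\frac1{2\sinh^2(\varepsilon/2)}<\frac2{\varepsilon^2}.$$

**Comparison of tests.** For distributions $P,Q$, let $\beta_m(\alpha)$ be the largest power against $Q^m$ of a level-$\alpha$ test of $P^m$, with no privacy constraint. It is concave and nondecreasing, and $\beta_m(\alpha)\ge\alpha$. By the Neyman–Pearson lemma,
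$$\beta_m(\alpha)=\inf_{\gamma>0}\Big\{\gamma\alpha+\int(dQ^m-\gamma\,dP^m)_+\Big\}.\tag{1}$$
We also use a theorem of Blackwell (1953). If the optimal power function of one pair of distributions is everywhere at least that of another pair, then every $f$-divergence of the first pair is at least that of the second.

## 3 The Deficiency of Private Inference

**Definition 2** (privacy deficiency). A test $\psi$ on $n$ records is *matched by $m$ records* for $(P,Q)$ if
$$Q^n\psi\le\beta_m(P^n\psi).$$
Let $N(n,\varepsilon)$ be the least $m$ such that every $\varepsilon$-DP test on $n$ records is matched by $m$ records, for every record space and every $(P,Q)$. The *privacy deficiency* is $D(n,\varepsilon)=n-N(n,\varepsilon)$.

The private test may be designed with full knowledge of $P$ and $Q$. A lower bound on $D$ therefore holds even in the problem most favorable to privacy.

### 3.1 Overview of the argument

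The deficiency is nondecreasing in $n$, so most of the work concerns $n$ of order $1/\varepsilon^2$. In that range, isoperimetry shows that the rejection probability of a private test varies no faster, in distribution, than $F_L(cZ+\text{constant})$, where $c=\varepsilon\sqrt n/2$. We show that this bounds its power by that of a Gaussian observation contaminated by $L/c$.

The main difficulty is uniformity. The likelihood ratio may be heavy-tailed, the hypotheses may be arbitrarily close or far apart, and the level may tend to zero. We show that any sequence of unmatched tests can nevertheless be reduced to the Gaussian case.

### 3.2 Size of the deficiency

Define
$$\rho(c)=\left(\frac{c\,\Phi(-c)}{\varphi(c)}\right)^2,\qquad c>0.$$
This function is continuous with values in $(0,1)$. It tends to $0$ as $c\to0$, and $1-\rho(c)\sim2/c^2$ as $c\to\infty$.

**Theorem 1** (sharp privacy deficiency).

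(a) For every $\varepsilon>0$, $D(n,\varepsilon)$ is nondecreasing in $n$, and
$$D(n,\varepsilon)\le\left(\frac1n+\frac{\sinh^2(\varepsilon/2)}2\right)^{-1}<\frac8{\varepsilon^2}.\tag{2}$$

(b) Along any sequence with $n\to\infty$ and $\varepsilon\to0$,
$$D(n,\varepsilon)=(1+o(1))\;n\left[1-\rho\big(\varepsilon\sqrt n/2\big)\right].\tag{3}$$
In particular, $\varepsilon^2D(n,\varepsilon)\to8$ if also $n\varepsilon^2\to\infty$.

Appendix A.2 contains the proof. All its upper bounds on $D$ use only Bernoulli distributions near $1/2$. The main content is the lower bound, which says that asymptotically no pair of distributions is cheaper.

### 3.3 Consequences for PPIE

Throughout this subsection, $N=N(n,\varepsilon)$.

#### 3.3.1 Information and width

**Corollary 2** (information and expected width).

(a) For every $\varepsilon$-DP mechanism $\mathcal M$ and all $P,Q$, each $f$-divergence between $\mathcal M(Q^n)$ and $\mathcal M(P^n)$ is at most that between $Q^N$ and $P^N$. In particular,
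$$\mathrm{KL}\big(\mathcal M(Q^n)\,\|\,\mathcal M(P^n)\big)\le\big(n-D(n,\varepsilon)\big)\,\mathrm{KL}(Q\,\|\,P).$$

(b) Let $\{P_\theta:\theta\in\Theta\subset\mathbb R^p\}$ be any model. Let $C^*\subset\Theta$ be an $\varepsilon$-DP confidence set from $n$ i.i.d. records, with coverage at least $1-\alpha$ at every $\theta$. Then, for every $\theta_0$,
$$\mathbb E_{\theta_0}\mathrm{vol}(C^*)\ge\int_\Theta\big[1-\beta_N^{\theta,\theta_0}(\alpha)\big]\,d\theta,$$
where $\beta_N^{\theta,\theta_0}$ is $\beta_N$ for the pair $(P_\theta,P_{\theta_0})$.

See Appendix A.3. The integral is the least expected volume at $\theta_0$ of a valid non-private confidence set from $N$ records (Pratt, 1961). The set attaining it may depend on $\theta_0$. The next result uses a single non-private procedure.

#### 3.3.2 Posterior quantiles and credible intervals

Let $F(\cdot\mid\mathbf x)$ be the posterior distribution function of a real parameter $\theta$, and let $\theta_q(\mathbf x)=\inf\{y:F(y\mid\mathbf x)\ge q\}$. Quantile estimates are scored by the loss $\ell_q(y)=qy_++(1-q)(-y)_+$. An interval $[l,u]$ is scored by the interval score (Gneiting and Raftery, 2007), which adds a penalty for missing $\theta$ to the width:
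$$u-l+\tfrac2\alpha(l-\theta)_++\tfrac2\alpha(\theta-u)_+=\tfrac2\alpha\big[\ell_{\alpha/2}(\theta-l)+\ell_{1-\alpha/2}(\theta-u)\big].\tag{4}$$

**Theorem 3** (dominance by a smaller non-private sample). Let $\Theta$ be an interval, and let $\{P_\theta\}$ be a one-parameter exponential family whose natural parameter is strictly increasing in $\theta$. Draw $\theta$ from any prior and then $\mathbf X\sim P_\theta^n$. For every $q\in(0,1)$ and every $\varepsilon$-DP estimator $\theta^*$,
$$\mathbb E\,\ell_q\big(\theta-\theta_q(X_1,\dots,X_N)\big)\le\mathbb E\,\ell_q(\theta-\theta^*).$$
Hence the equal-tailed credible interval from $N$ records has expected interval score at most that of every $\varepsilon$-DP interval from $n$ records. As $n\to\infty$ and $\varepsilon\to0$, the number of discarded records is optimal up to a factor $1+o(1)$, already for the Bernoulli family.

The proof is in Appendix A.4. It writes the loss as an integral of one-sided testing losses and applies Definition 2 to each. This passage from tests to monotone decision problems follows Karlin and Rubin (1956) and Lehmann (1988).

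### 3.4 Error of a private posterior quantile

We now compare a private quantile with the quantile from the same full dataset. The error $|F(\theta^*\mid\mathbf X)-q|$ is the posterior mass between the two. It is invariant under increasing reparametrization, so it can be compared across models.

Let $\omega\sim\Pi$ be an arbitrary parameter, and let $\theta=\theta(\omega)$ be real. Assume that the records are independent given $\omega$ and that $F(\cdot\mid\mathbf x)$ is continuous. Write
$$q_n(\omega)=\Pr\big(\theta\le\theta_q(\mathbf X)\mid\omega\big)$$
for the frequentist coverage of the non-private quantile.

**Theorem 4** (model-free quantile error). For all $n$, $\varepsilon$ and $q\in(0,1)$, every $\varepsilon$-DP estimator $\theta^*$ satisfies
$$\mathbb E\,|F(\theta^*\mid\mathbf X)-q|\ \ge\ \frac{2\int I(q_n)\,d\Pi}{\sqrt{n+2+\log n}\,\sinh\varepsilon}-\frac2{n\varepsilon^2}.\tag{5}$$
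If $\varepsilon$ is fixed and $q_n\to q$ in $\Pi$-probability, then
$$\liminf_{n\to\infty}\sqrt n\;\mathbb E\,|F(\theta^*\mid\mathbf X)-q|\ \ge\ \frac{2\varphi(z_q)}{\sinh\varepsilon}.\tag{6}$$
For each $\varepsilon$ and $q$, the right side of (6) is the infimum of the left side over all such models, priors and estimators.

The proof is in Appendix A.5. It identifies the error with the probability that $\theta^*$ and $\theta_q(\mathbf X)$ fall on opposite sides of $\theta$. Isoperimetry then supplies many datasets on which privacy forces this to happen.

Suppose in addition that the posterior density satisfies $\mathbb E\sup_y f(y\mid\mathbf X)^2=O(n)$. This holds, for example, for a Gaussian mean with known variance and a Gaussian prior. Then (6) and Cauchy–Schwarz give $\mathbb E(\theta^*-\theta_q(\mathbf X))^2=\Omega(n^{-2})$. With $n^2$ posterior draws, the mean squared error bound of Zhou and Liu (2025) is $O(n^{-3})$. Their bound is stated for a given dataset. In such a model, no $\varepsilon$-DP mechanism can satisfy it on average over the data.

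### 3.5 Limits of the comparison

**Gaussian DP.** Under $\mu$-GDP (Dong et al., 2022), the analogue of $D$ is zero. Take $P=\mathrm{Bern}(1/2)$ and $Q=\mathrm{Bern}(3/4)$, and reject when $S+Z/\mu>y$. As $y\to\infty$, the ratio of power to size tends to $(3/2)^n$. With $n-1$ records this ratio never exceeds $(3/2)^{n-1}$. A GDP version of Theorem 1 would thus have to restrict the levels.

**Nuisance parameters.** Theorem 3 does not extend to all Bayesian models, as secret sharing (Shamir, 1979) shows. Let $\theta$ be a fair bit. Over a finite field with more than $n$ elements, let $g$ be a uniform polynomial of degree less than $n$ with $g(0)=\theta$. Each record is $(U,g(U))$ for a uniform nonzero $U$.

Any $n-1$ records are independent of $\theta$, whereas $n$ records determine it with positive probability. Randomized response applied to the best guess from $n$ records is $\varepsilon$-DP. It has smaller absolute-error risk than every estimator from $n-1$ records.

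## 4 Numerical Illustration

Table 1 evaluates (2) and (3) at $\varepsilon=0.1$, for the sample sizes used by Zhou and Liu (2025). The entries are rounded values of the formulas, not simulations. The first row is an asymptotic approximation and the second is a finite-sample upper bound.

**Table 1.** Records lost in the most favorable case at $\varepsilon=0.1$.

| $n$ | 100 | 500 | 1,000 | 5,000 | 10,000 | 50,000 |
|---|---|---|---|---|---|---|
| Asymptotic value (3) | 81 | 262 | 380 | 637 | 706 | 778 |
| Upper bound (2) | 89 | 308 | 444 | 689 | 740 | 787 |

The fraction of the sample lost vanishes as $n$ grows, in agreement with first-order efficiency. The number of records lost rises toward about $800$.

## 5 Discussion

The rule of thumb obtained from a noisy fair-coin count is a limit for all models. For small $\varepsilon$ and large $n\varepsilon^2$, no private test recovers the last $(8-o(1))/\varepsilon^2$ records. This gives a benchmark for PPIE methods that requires no sensitivity calculation and no bounds on the data.

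Our proof of (3) uses compactness and gives no explicit rate for the $o(1)$ term. We have not determined $\lim_n D(n,\varepsilon)$ for a general fixed $\varepsilon$. It would be interesting to know whether this limit is $8/\varepsilon^2+O(1)$.

# Appendix

## A Proofs

### A.1 Three lemmas

The first lemma is a Gaussian form of vertex isoperimetry, a problem studied by Harper (1966, 1999) for cubes and Hamming graphs. We prove the explicit version needed here by an induction in the spirit of Bobkov (1997).

**Lemma A.1.** Let $\mu$ be a product probability measure on $\mathcal X^n$. Let $A,B$ be measurable, and suppose that $B$ contains every neighbor of every point of $A$. Then
$$\mu(B)\ge\Phi\big(z_{\mu(A)}+\delta_n\big),\qquad\delta_n=\frac2{\sqrt{n+2+\log n}}.$$

*Proof.* First let $U$ be a random variable with values in an interval of length $\delta<2$. Put $H(s)=\mathbb E\Phi(U+s)$ and $k=\sqrt{1-\delta^2/4}$. We claim that
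$$(\Phi^{-1}\circ H)'\ge k.\tag{7}$$
This is a one-dimensional case of the inequality of Bakry and Ledoux (1996), and it has a short direct proof.

Since $H'(s)=\varphi(s)\,\mathbb Ee^{-sU-U^2/2}$, the function $(\log H')''$ equals $-1$ plus the variance of $U$ under a tilted law. It is therefore at most $-k^2$. Thus $J=H'\circ H^{-1}$ satisfies $JJ''\le-k^2$ on $(0,1)$, and it vanishes at both endpoints. At a negative interior minimum of $J-kI$ we would have
$$J''\le-k^2/J<-k/I=kI'',$$
which is impossible. So $J\ge kI$, which is (7).

For $n=1$ the lemma holds with any increment, because $B=\mathcal X$ whenever $A\neq\emptyset$. Suppose it holds for $n$ records with increment $\delta<2$, and consider $n+1$ records.

Let $a(x)$ and $b(x)$ be the measures of the sections of $A$ and $B$ at last coordinate $x$, and let $a^*=\sup_xa(x)$. Each section of $B$ contains every section of $A$, so $b(x)\ge a^*$. The cases $a^*\in\{0,1\}$ are now immediate. Otherwise put
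$$U(x)=\max\{z_{a(x)},\,z_{a^*}-\delta\}\in[z_{a^*}-\delta,\,z_{a^*}].$$
Then $a\le\Phi(U)$. The induction hypothesis and $b\ge a^*$ give $b\ge\Phi(U+\delta)$. Hence $\mu(A)\le H(0)$ and $\mu(B)\ge H(\delta)$. By (7), the increment $k\delta$ is valid for $n+1$ records.

Write the valid increment as $2/\sqrt{y_n}$ and start from $y_1=2$. The recursion is $y_{n+1}=y_n+1+1/(y_n-1)$. It gives $y_n\ge n+1$, and then $y_n\le n+1+\sum_{i<n}1/i\le n+2+\log n$. ∎

The next lemma is a version of the group-privacy bound of Karwa and Vadhan (2018).

**Lemma A.2.** Let $\psi$ be an $\varepsilon$-DP test on $n$ records, and let $a=n(e^\varepsilon-1)\mathrm{TV}(P,Q)$. Then
$$Q^n\psi\le\min\big\{e^aP^n\psi,\ 1-e^{-a}(1-P^n\psi)\big\},\qquad|Q^n\psi-P^n\psi|\le a.$$

*Proof.* Integrating out all records but one leaves a function $0\le g\le1$ with $\sup g\le e^\varepsilon\inf g$. Thus
$$|Qg-Pg|\le\mathrm{TV}(P,Q)(\sup g-\inf g)\le(a/n)\inf g.$$
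Changing the law of one record at a time gives $Q^n\psi\le e^aP^n\psi$ and the additive bound. The remaining bound follows on replacing $(P,Q,\psi)$ by $(Q,P,1-\psi)$. ∎

**Lemma A.3.** Let $K(y)=\mathbb EF_L(c(Z+y))$, the distribution function of $Z+L/c$ with $Z,L$ independent. Then $K'\le\sqrt{\rho(c)}\,I(K)$, with equality at $0$. In particular, $\Phi^{-1}\circ K$ is $\sqrt{\rho(c)}$-Lipschitz.

*Proof.* The variable $L$ is conditionally centered normal with variance $2\mathcal E$, where $\mathcal E$ is standard exponential. So $K(y)=\mathbb E\Phi(yY)$ with $Y=(1+2\mathcal E/c^2)^{-1/2}$. As $\varphi(yY)$ is nonincreasing in $Y$, Chebyshev's association inequality and Jensen's inequality give
$$K'(y)=\mathbb E[Y\varphi(yY)]\le\mathbb EY\cdot\mathbb EI(\Phi(yY))\le\mathbb EY\cdot I(K(y)).$$
Both are equalities at $y=0$. Finally,
$$\mathbb EY=\sqrt{2\pi}\,K'(0)=c\int_0^\infty e^{-y^2/2-cy}\,dy=\sqrt{\rho(c)}.\qquad∎$$

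### A.2 Proof of Theorem 1

#### A.2.1 Part (a)

Let $m=N(n,\varepsilon)$, and let $\psi$ be an $\varepsilon$-DP test on $n+1$ records. Let $f_P,f_Q$ be densities with respect to $P+Q$. Each section $\psi_x=\psi(\cdot,x)$ is $\varepsilon$-DP, so it is matched by $m$ records. For every $\gamma>0$, therefore,
$$f_Q(x)\,Q^n\psi_x-\gamma f_P(x)\,P^n\psi_x\le\int\big(f_Q(x)\,dQ^m-\gamma f_P(x)\,dP^m\big)_+.$$
Integrating over $x$ and using (1) shows that $\psi$ is matched by $m+1$ records. Hence $D(n+1,\varepsilon)\ge D(n,\varepsilon)$.

For (2), take $P=\mathrm{Bern}(1/2)$, $Q=\mathrm{Bern}(1/2+h)$ and the release $\mathcal M=S+W$, where $S=\sum_iX_i$. Cauchy–Schwarz and Blackwell's theorem give
$$\frac{(nh)^2}{n/4+\operatorname{Var}W}\le\chi^2\big(\mathcal M(Q^n)\,\|\,\mathcal M(P^n)\big)\le(1+4h^2)^m-1.$$
Letting $h\to0$ yields $m\ge n^2/(n+4\operatorname{Var}W)$, which is (2).

#### A.2.2 The critical range

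**Proposition A.4.** If $n\to\infty$ and $\varepsilon\sqrt n/2\to c\in(0,\infty)$, then $N(n,\varepsilon)/n\to\rho(c)$.

*Proof of the lower bound on $N$.* Suppose that $N\le\kappa n$ along a subsequence, for some $\kappa>0$. Take $P=\mathrm{Bern}(1/2)$ and $Q=\mathrm{Bern}(1/2+h/(2\sqrt n))$ with $h>0$. The $\varepsilon$-DP test $F_L(\varepsilon(S-n/2))$ has size $1/2$, and its power tends to $K(h)$.

The best level-$1/2$ test on $\lceil\kappa n\rceil$ records is the majority test with fair tie-breaking. Its power tends to $\Phi(h\sqrt\kappa)$. Hence $K(h)\le\Phi(h\sqrt\kappa)$ for all $h>0$. Comparing derivatives at $0$ gives $\kappa\ge\rho(c)$.

*Proof of the upper bound on $N$.* Fix $\kappa\in(\rho(c),1)$ and put $m=\lceil\kappa n\rceil$. Suppose that along a subsequence some $\varepsilon$-DP test $\psi$ is not matched by $m$ records for some $(P,Q)$. All these objects may depend on $n$. We pass to further subsequences without changing notation.

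Put
$$\tau=\mathrm{TV}(P,Q)>0,\qquad t_n=\sqrt n\,\tau,\qquad\alpha_n=P^n\psi.$$
Define the normalized gains in power
$$g_n=\frac{Q^n\psi-P^n\psi}{t_n},\qquad\Gamma_n(u)=\frac{\beta_m(u)-u}{t_n}.$$
The function $\Gamma_n$ is concave and nonnegative, and our assumption reads
$$g_n>\Gamma_n(\alpha_n).\tag{8}$$
Being matched is invariant under $(P,Q,\psi)\mapsto(Q,P,1-\psi)$. The two error probabilities of $\psi$ sum to less than $1$, so we may assume $\alpha_n<1/2$. The quantity $a$ of Lemma A.2 is $a_n=(2c+o(1))t_n$.

**Step 1: $t_n$ is bounded.** Choose a set $A$ with $Q(A)-P(A)=\tau$. Reject when the fraction of the $m$ records in $A$ exceeds $P(A)+\tau/2$. By Hoeffding's inequality, both errors are at most $e^{-\kappa t_n^2/2}$.

If $t_n\to\infty$, these errors are eventually below $1/(1+e^{a_n})$. Concavity then gives
$$\beta_m(u)\ge\min\{e^{a_n}u,\ 1-e^{-a_n}(1-u)\}\quad\text{for all }u.$$
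By Lemma A.2 the test $\psi$ is matched, a contradiction.

We may therefore assume $t_n\to t\in[0,\infty)$, and so $\tau\to0$. Lemma A.2 gives
$$g_n\le(C_++o(1))\,\alpha_n,\qquad g_n\le(C_-+o(1))(1-\alpha_n),\tag{9}$$
where $C_+=(e^{2ct}-1)/t$ and $C_-=(1-e^{-2ct})/t$. Both are read as $2c$ when $t=0$. We may also assume $g_n\to g<\infty$ and $\alpha_n\to\alpha\in[0,1/2]$.

**Step 2: a lower bound for non-private tests.** Let $R=(P+Q)/2$, and write
$$dP=(1-\tau v)\,dR,\qquad dQ=(1+\tau v)\,dR,\qquad Rv=0,\quad R|v|=1.$$
For integers $\lambda\ge1$, let $v_\lambda$ be $v$ clipped to $[-\lambda,\lambda]$. Clipping is also central to Canonne et al. (2019). Along a diagonal subsequence, the limits
$$s_\lambda^2=\lim_nR(vv_\lambda)\le\lambda,\qquad\sigma_\lambda^2=\lim_n\operatorname{Var}_R(v_\lambda)\le s_\lambda^2$$
exist for all $\lambda$. The $s_\lambda$ increase to some $s\le\infty$. Since $vv_1\ge|v|-1/4$, we have $s_1>0$.

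Define
$$\Gamma(u,h)=\int_0^h\varphi(z_u+ty)\,dy.$$
This equals $[\Phi(z_u+th)-u]/t$ if $t>0$, and $hI(u)$ if $t=0$. We claim that whenever $u_n\to u\in(0,1)$,
$$\liminf_n\Gamma_n(u_n)\ge\Gamma(u,2s\sqrt\kappa).\tag{10}$$

Fix $\lambda$ and $\eta>0$. Put
$$w=v_\lambda-Pv_\lambda,\qquad r=(\sigma_\lambda^2+\eta^2)^{1/2},\qquad\chi(y)=\Phi\big((y+rz_u)/\eta\big).$$
Consider the test $\psi'=\chi(m^{-1/2}\sum_{i\le m}w(X_i))$. Since $|w|\le2\lambda$ and $\tau\to0$, the variances of $w$ under $P$ and $Q$ both tend to $\sigma_\lambda^2$. The central limit theorem, with a degenerate limit allowed, gives $P^m\psi'\to u$.

Let $V_i$ be $m^{-1/2}$ times the sum of $w$ over $i-1$ records from $Q$ and $m-i$ records from $P$, all independent. Changing one record at a time,
$$Q^m\psi'-P^m\psi'=\sum_{i=1}^m\mathbb E\int\chi\big(V_i+w(x)/\sqrt m\big)\,(Q-P)(dx).$$
Expand $\chi$ about $V_i$. The constant term integrates to zero, and $(Q-P)w=2\tau R(vv_\lambda)$. Each remainder is $O(\tau/m)$, because $|Q-P|$ has total mass $2\tau$. Hence
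$$\frac{Q^m\psi'-P^m\psi'}{t_n}=2R(vv_\lambda)\sqrt{\frac mn}\cdot\frac1m\sum_{i=1}^m\mathbb E\chi'(V_i)+O(n^{-1/2}).$$
This error term is valid however small $t_n$ is.

If $i/m\to y$, then $V_i$ converges in law to $\mathcal N(2yt\sqrt\kappa\,s_\lambda^2,\sigma_\lambda^2)$. So
$$\mathbb E\chi'(V_i)\to r^{-1}\varphi(z_u+thy),\qquad h=2\sqrt\kappa\,s_\lambda^2/r.$$
By bounded convergence, the normalized gain of $\psi'$ tends to $\Gamma(u,h)$.

Concavity and nonnegativity imply
$$\Gamma_n(x)\ge\min\Big\{\frac x{x'},\frac{1-x}{1-x'}\Big\}\,\Gamma_n(x')\qquad(0<x,x'<1).$$
Taking $x=u_n$ and $x'=P^m\psi'$ gives $\liminf\Gamma_n(u_n)\ge\Gamma(u,h)$. Now use $\sigma_\lambda\le s_\lambda$, let $\eta\to0$, and then let $\lambda\to\infty$. This proves (10).

**Step 3: $\alpha>0$ and $s<\infty$.** Each $\alpha_n$ is positive, by (8) and (9). Suppose that $\alpha=0$. For fixed $u\in(0,1)$, concavity eventually gives $\Gamma_n(u)/u\le\Gamma_n(\alpha_n)/\alpha_n$. By (8)–(10), $\Gamma(u,2s\sqrt\kappa)/u\le C_+$ for every $u$. But for small $u$ this ratio is at least $\min\{1,2s\sqrt\kappa\}\,I(u)/u$, which is unbounded. So $\alpha>0$, and (8) and (10) give
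$$g\ge\Gamma(\alpha,2s\sqrt\kappa).\tag{11}$$

If $s=\infty$, the right side is $(1-\alpha)/t$, read as $\infty$ when $t=0$. This contradicts (9), because $C_-<1/t$. So $s<\infty$.

**Step 4: reduction to a bounded score.** Fix $\lambda$. Now put $w=v_\lambda-Rv_\lambda$ and
$$d\tilde P=(1-\tau w)\,dR,\qquad d\tilde Q=(1+\tau w)\,dR.$$
These are equivalent probability measures for large $n$. Since $Rv=0$ and $|v-v_\lambda|\le vv_\lambda/\lambda$,
$$\mathrm{TV}(P,\tilde P)=\mathrm{TV}(Q,\tilde Q)\le\tau R|v-v_\lambda|\le\tau R(vv_\lambda)/\lambda.$$
Let $\Lambda_n=(d\tilde Q^n/d\tilde P^n-1)/t_n$. The additive bound of Lemma A.2 yields
$$g\le\limsup_n\tilde P^n(\psi\Lambda_n)+4cs^2/\lambda.\tag{12}$$
This holds along any further subsequence. The same bound lets us assume $\tilde P^n\psi\to\tilde\alpha$ with $|\tilde\alpha-\alpha|\le2cts^2/\lambda$. Take $\lambda$ large enough that this forces $\tilde\alpha\in(0,1)$.

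Write $d\tilde Q/d\tilde P=1+\tau\xi$, where $\xi=2w/(1-\tau w)$. The function $\xi$ is uniformly bounded, $\tilde P\xi=0$, and $\tilde P\xi^2\to h^2$, where now $h=2\sigma_\lambda$. Under $\tilde P^n$,
$$\frac1{t_n}\log\frac{d\tilde Q^n}{d\tilde P^n}=\frac1{\sqrt n}\sum_i\xi(X_i)-\frac{t_n}{2n}\sum_i\xi(X_i)^2+O(t_n\tau)\ \xrightarrow{d}\ hZ-\frac{th^2}2.$$
Therefore $\Lambda_n$ converges in law to $\Lambda(Z)$, where
$$\Lambda(z)=\frac{e^{thz-t^2h^2/2}-1}t\quad(t>0),\qquad\Lambda(z)=hz\quad(t=0).$$
The function $\Lambda$ is continuous and nondecreasing. Moreover, $\tilde P^n\Lambda_n^2=[(1+\tau^2\tilde P\xi^2)^n-1]/t_n^2$ is bounded.

**Step 5: an upper bound for the private test.** Any two datasets are joined by $n$ substitutions, and $0<\alpha_n<1$. So $0<\psi<1$ everywhere. For neighbors,
$$|\psi(\mathbf x)-\psi(\mathbf x')|\le(e^\varepsilon-1)\min\{\psi(\mathbf x),\psi(\mathbf x'),1-\psi(\mathbf x),1-\psi(\mathbf x')\}.$$
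Since $(F_L^{-1})'(u)=1/\min\{u,1-u\}$, the function $F_L^{-1}(\psi)$ changes by at most $e^\varepsilon-1$ between neighbors.

Let $T_n(z)$ be the $\Phi(z)$-quantile of $F_L^{-1}(\psi)$ under $\tilde P^n$. Applying Lemma A.1 to sublevel sets gives
$$T_n(z+\delta_n)\le T_n(z)+e^\varepsilon-1.$$
Here $\delta_n\to0$ and $(e^\varepsilon-1)/\delta_n\to c$. Because $\mathbb EF_L(T_n(Z))\to\tilde\alpha\in(0,1)$, the numbers $T_n(0)$ are bounded. By Helly's selection theorem, we may assume that $T_n$ converges pointwise to a nondecreasing $c$-Lipschitz function $T$. It satisfies $\mathbb EF_L(T(Z))=\tilde\alpha$.

Let $\Lambda_n^*(z)$ be the $\Phi(z)$-quantile of $\Lambda_n$. By Step 4, $\Lambda_n^*(Z)\to\Lambda(Z)$ almost surely and in $L^1$. The expectation of a product with given marginals is largest under the comonotone coupling. Thus
$$\limsup_n\tilde P^n(\psi\Lambda_n)\le\lim_n\mathbb E\big[F_L(T_n(Z))\Lambda_n^*(Z)\big]=\mathbb E\big[F_L(T(Z))\Lambda(Z)\big].$$

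Choose $b$ with $K(b)=\tilde\alpha$, and put $\Delta(z)=F_L(c(z+b))-F_L(T(z))$. Then $\mathbb E\Delta(Z)=0$. As $c(z+b)-T(z)$ is nondecreasing, there is a $z_0$ with $\Delta\le0$ to its left and $\Delta\ge0$ to its right. Hence
$$\mathbb E[\Delta(Z)\Lambda(Z)]=\mathbb E\big[\Delta(Z)(\Lambda(Z)-\Lambda(z_0))\big]\ge0.$$
It follows that
$$\mathbb E\big[F_L(T(Z))\Lambda(Z)\big]\le\mathbb E\big[F_L(c(Z+b))\Lambda(Z)\big]=\int_0^hK'(b+ty)\,dy\le\Gamma\big(\tilde\alpha,h\sqrt{\rho(c)}\big).$$
The equality is a Gaussian change of mean when $t>0$, and Gaussian integration by parts when $t=0$. The last inequality is Lemma A.3.

Insert this in (12), use $h\le2s$, and let $\lambda\to\infty$. We obtain
$$g\le\Gamma\big(\alpha,2s\sqrt{\rho(c)}\big).$$
This contradicts (11), since $0<s<\infty$, $\kappa>\rho(c)$, and $\Gamma(\alpha,\cdot)$ is strictly increasing. ∎

#### A.2.3 Part (b)

It suffices to treat subsequences along which $\varepsilon\sqrt n/2$ has a limit in $[0,\infty]$. Proposition A.4 covers finite positive limits.

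Suppose the limit is $0$. For any fixed $c>0$, we eventually have $N(n,\varepsilon)\le N(n,2c/\sqrt n)$. So $\limsup N/n\le\rho(c)$. Letting $c\to0$ gives $D\sim n$, which is (3).

Suppose the limit is $\infty$. Then $n[1-\rho(\varepsilon\sqrt n/2)]\sim8/\varepsilon^2$. For any fixed $c$, monotonicity in $n$ and Proposition A.4 give
$$\liminf\varepsilon^2D(n,\varepsilon)\ge\lim\varepsilon^2D\big(\lfloor4c^2/\varepsilon^2\rfloor,\varepsilon\big)=4c^2(1-\rho(c)).$$
The right side tends to $8$ as $c\to\infty$, and (2) supplies the matching upper bound. ∎

### A.3 Proof of Corollary 2

Every test computed from $\mathcal M$ is matched by $N$ records, so (a) follows from Blackwell's theorem.

For (b), the test $\Pr(\theta\notin C^*\mid\mathbf x)$ is $\varepsilon$-DP and has size at most $\alpha$ under $P_\theta^n$. Therefore $\Pr_{\theta_0}(\theta\in C^*)\ge1-\beta_N^{\theta,\theta_0}(\alpha)$. Integrate over $\theta$. ∎

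### A.4 Proof of Theorem 3

For an estimate $d$,
$$\ell_q(\theta-d)=\int_{\mathbb R}\big[q\,\mathbf 1\{d\le y<\theta\}+(1-q)\,\mathbf 1\{\theta\le y<d\}\big]\,dy.\tag{13}$$
Fix $y$. The integrand is the loss of the test $\mathbf 1\{d>y\}$ of $\theta\le y$ against $\theta>y$. The private estimator induces the $\varepsilon$-DP test $\psi(\mathbf x)=\Pr(\theta^*>y\mid\mathbf x)$.

Suppose $y\in\Theta$. Let $\psi'$ be the randomized test on $N$ records that rejects for large values of the sufficient statistic and has $P_y^N\psi'=P_y^n\psi$.

- For $\theta>y$, the test $\psi'$ is most powerful for $P_y$ against $P_\theta$. Definition 2 gives $P_\theta^N\psi'\ge P_\theta^n\psi$.
- For $\theta<y$, the test $1-\psi'$ is most powerful. Definition 2, applied to $1-\psi$, gives $P_\theta^N\psi'\le P_\theta^n\psi$.

So $\psi'$ has risk at most that of $\psi$ at every $\theta$. If $y\notin\Theta$, a constant test has zero risk.

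The Bayes test on $N$ records rejects when $F(y\mid X_1,\dots,X_N)<q$, that is, when $\theta_q(X_1,\dots,X_N)>y$. Its Bayes risk is therefore at most that of $\psi$. Integrating over $y$ in (13) proves the inequality, and (4) gives the statement about intervals.

For optimality, suppose the inequality holds with $m$ in place of $N$ for the Bernoulli family, $q=1/2$ and all two-point priors. Apply it to estimators taking values in the support $\{\theta_0,\theta_1\}$ of the prior. With $P=P_{\theta_0}$ and $Q=P_{\theta_1}$, it says that
$$Q^n\psi-\gamma P^n\psi\le\int(dQ^m-\gamma\,dP^m)_+$$
for all $\gamma>0$ and all $\varepsilon$-DP tests $\psi$. By (1), $m$ records match every such test for every Bernoulli pair. The lower bounds on $N$ in Appendix A.2 used only Bernoulli pairs, so they apply to $m$. Hence $n-m\le(1+o(1))D(n,\varepsilon)$. ∎

### A.5 Proof of Theorem 4

#### A.5.1 Lower bound

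Given $\mathbf X$, the release $\theta^*$ is independent of $\omega$. Since $F(\theta_q(\mathbf X)\mid\mathbf X)=q$,
$$\mathbb E|F(\theta^*\mid\mathbf X)-q|=\Pr\big(\mathbf 1\{\theta\le\theta^*\}\ne\mathbf 1\{\theta\le\theta_q(\mathbf X)\}\big).\tag{14}$$

Condition on $\omega$, and let $\mu$ be the product law of $\mathbf X$. Put
$$\psi(\mathbf x)=\Pr(\theta^*\ge\theta\mid\mathbf x,\omega),\qquad B=\{\mathbf x:\theta_q(\mathbf x)\ge\theta\},\qquad p=\mu(B)=q_n(\omega).$$
The test $\psi$ is $\varepsilon$-DP, and the conditional probability of the event in (14) is $\mu|\psi-\mathbf 1_B|$. It suffices to show that this is at least $\delta_nI(p)/\sinh\varepsilon-2/(n\varepsilon^2)$. We may assume $0<p<1$.

We use the fact that the error of a private bit decays at most geometrically with the distance to the decision boundary (see D'Oliveira et al., 2021). For $y\in(0,1)$ and $j\in\mathbb Z$, put
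$$u_j(y)=\Pr(W<j)+y\Pr(W=j),\qquad e_j(y)=\big|\mu(\psi\le u_j(y))-(1-p)\big|.$$
Then
$$\mu|\psi-\mathbf 1_B|\ge\int_0^1\big|\mu(\psi\le u)-(1-p)\big|\,du=\int_0^1\sum_j\Pr(W=j)\,e_j(y)\,dy.\tag{15}$$

Fix $y$. We have $u_{j+1}=e^\varepsilon u_j$ for $j<0$, and $1-u_{j+1}=e^{-\varepsilon}(1-u_j)$ for $j\ge0$. By privacy, every neighbor of a point of $\{\psi\le u_j\}$ lies in $\{\psi\le u_{j+1}\}$. We claim that for $j\ge1$,
$$e_j+e_{-j}\ge\Phi(|z_p|+2j\delta_n)-\Phi(|z_p|).\tag{16}$$

If either of $\mu(\psi\le u_{\pm j})$ is $0$ or $1$, the left side is at least $\min\{p,1-p\}=1-\Phi(|z_p|)$, and (16) holds. Otherwise, by Lemma A.1, the images of these two numbers under $\Phi^{-1}$ differ by at least $2j\delta_n$. The smallest interval containing both images and $z_{1-p}$ has Gaussian measure at most $e_j+e_{-j}$. It contains an interval of length $2j\delta_n$ through $z_{1-p}$. Among such intervals, the one that starts at $z_{1-p}$ and extends away from the origin has the least Gaussian measure. This proves (16).

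Since $|\varphi'|\le1/4$, the right side of (16) is at least $2j\delta_nI(p)-j^2\delta_n^2/2$. Summing in (15),
$$\mu|\psi-\mathbf 1_B|\ge\delta_nI(p)\,\mathbb E|W|-\frac{\delta_n^2}4\operatorname{Var}W\ge\frac{\delta_nI(p)}{\sinh\varepsilon}-\frac2{n\varepsilon^2}.$$
Averaging over $\omega$ proves (5). Bounded convergence then gives (6).

#### A.5.2 Sharpness

Take Bernoulli records and the uniform prior on $[1/2-\eta,1/2+\eta]$, with $0<\eta<1/2$. The posterior quantile is a nondecreasing function $\theta_q(S)$ of the count. Let $\theta^*=\theta_q(S^*)$, where $S^*$ is $S+W$ clipped to $\{0,\dots,n\}$. This estimator is $\varepsilon$-DP.

For each $\theta$, the event $\{\theta\le\theta_q(S)\}$ has the form $\{S\ge k_n\}$ for an integer $k_n=k_n(\theta)$. For interior $\theta$, the Bernstein–von Mises theorem gives
$$\theta_q(S)=S/n+z_q\sqrt{\theta(1-\theta)/n}+o_P(n^{-1/2}).$$
Hence $q_n(\theta)\to q$, and $(k_n-n\theta)/\sqrt{n\theta(1-\theta)}\to-z_q$.

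Given $W=j$, the event in (14) requires $S$ to lie in a block of $|j|$ consecutive integers adjacent to the threshold $k_n$. The two events coincide once $1\le k_n\le n$. By the local central limit theorem, $\sqrt n$ times the probability of this block tends to $|j|\varphi(z_q)/\sqrt{\theta(1-\theta)}$. It is also at most $C_\eta|j|$, uniformly in $n$ and $\theta$. Dominated convergence yields
$$\lim_n\sqrt n\;\mathbb E|F(\theta^*\mid\mathbf X)-q|=\frac{\varphi(z_q)}{\sinh\varepsilon}\int\frac{\Pi(d\theta)}{\sqrt{\theta(1-\theta)}}.$$
The integral tends to $2$ as $\eta\to0$. ∎
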